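# The Information Capacity of Binary Weights Associative Memories as a Function of the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic information capacity (IC) of the Willshaw Model (WM) and the Inverted Neural Network (INN) with $n$ neurons and a common integer threshold $t$. Let $h(x)$ equal 1 for $x\le 1/2$ and the binary entropy of $x$ for $x\ge 1/2$. We prove that the IC is $\binom n2h(t/n)$, with additive error $O(n^{5/3})$ for the WM when $3\le t<n$, and $O(n\log n)$ for the INN when $0\le t<n$. Thus, for $t\le n/2$ (and $t\ge3$ in the WM), both models carry asymptotically one bit per weight, the most possible. Jagota, Narasimhan and Regan had obtained the order $n^2$, with less than a quarter of a bit per weight for certain odd thresholds of the WM, and for constant thresholds of the INN. The condition $t\ge3$ is necessary: for large $n$, the WM with $t=2$ carries between $1/3-o(1)$ and $0.908$ bits per weight.

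**Key words:** Information Capacity, Associative Memories, Binary Weights, Graph Counting, Threshold Networks.

## 1 Introduction

Two settings of the weights of a memory may store exactly the same states. The following measure, due to Abu-Mostafa and St. Jacques [1] and applied to fixed points as in [8], counts such settings once.

**Definition 1** *The* information capacity *(IC) of a family of networks is $\log_2$ of the number of different collections of fixed points that its members have.*

A symmetric network with $n$ neurons and binary weights has IC at most $\binom n2$. We ask how much of this bound is attained, at each threshold, by the Willshaw Model (WM) [14] and the Inverted Neural Network (INN) [13].

**Relationship to Earlier Work.** The closest work is that of Jagota, Narasimhan and Regan [8]. Their Theorem 2 states that the WM has IC $\Theta(n^2)$ when $t$ is odd, $t+1$ divides $n$, and $3\le t\le n/2-1$. The underlying lower bound,

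$$\binom{(t+1)/2}{2}\Big(\frac n{t+1}-1\Big)^2,$$

is always below $\frac14\binom n2$. For the INN they obtain $\binom{n/(t+1)}2$ when $t+1$ divides $n$. This is exact at $t=0$, but it is of order $n^2$ only for bounded $t$. At $t=n/2-1$ they report a lower bound of order $n$ from [9]. We know of no later improvement of these bounds.

Much of the literature on the WM concerns a different quantity, the number of random patterns that a storage rule can retrieve [12, 6]. Capacities defined by counting have been studied for feedforward networks [2] and for a single neuron [15]. Those results concern real weights and input-output functions, and do not give the IC of the models considered here.

**Overview of Results.** We show that a single function of $t/n$ gives the IC of both models, for $3\le t<n$ in the WM and $0\le t<n$ in the INN (Theorems 4 and 6). There are no parity or divisibility conditions. The IC per weight tends to 1 for thresholds up to $n/2$, and follows the binary entropy function beyond $n/2$. In particular, the IC of the INN at $t=n/2-1$ is asymptotic to $n^2/2$.

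We also examine the extreme thresholds of the WM. The formula fails at $t=1$ and $t=2$. It is asymptotically correct when $t\ge3$ and $n-t$ grows faster than $\sqrt{n\log n}$, but not when $n-t=o(\sqrt n)$. At $t=2$ we obtain the order of the IC but not its leading constant.

As in [8], we count graphs whose edges can be recovered from their fixed points. The constructions of [8] for nonzero thresholds duplicate neurons, which loses a constant factor. We instead set aside a small number of neurons as an addressing mechanism, through which the weights among the other neurons can be tested one at a time.

Section 2 defines the models. Sections 3 and 4 state the results, with the short deductions. The graph-theoretic proofs are collected in Section 5.

## 2 The Associative Memory Models

Both models have a set $V$ of $n$ neurons with states in $\{0,1\}$, symmetric weights, and zero self-weights. A neuron turns on exactly when its weighted input is at least its threshold. In WM($t$) the weights lie in $\{0,1\}$ and every threshold is $t$. In INN($t$) the weights lie in $\{-1,0\}$ and every threshold is $-t$. Here $t$ is a nonnegative integer.

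The nonzero weights form a graph $G$ on $V$. We identify a state with its set $U$ of active neurons, and write $d_U(v)$ for the number of neighbors of $v$ in $U$. As in [7, 8], $U$ is a fixed point exactly when every $v\in V$ obeys

$$\text{WM}(t):\quad v\in U\iff d_U(v)\ge t,\qquad\qquad \text{INN}(t):\quad v\in U\iff d_U(v)\le t. \tag{1}$$

Let $I_W(n,t)$ and $I_N(n,t)$ be the ICs of WM($t$) and INN($t$). Logarithms have base 2 unless written $\ln$. Put $H(x)=-x\log x-(1-x)\log(1-x)$, and

$$s=n-t,\qquad h(x)=H(\max\{x,\tfrac12\}),\qquad \Phi(n,t)=\binom n2h(t/n).$$

From $x\log(1/x)\le H(x)\le x\log(e/x)$ we get, for $0\le t<n$,

$$\Phi(n,t)=\Theta\big(ns\log(8n/s)\big). \tag{2}$$

All implied constants are absolute, so every estimate is uniform in $t$. We assume throughout that $n$ exceeds a suitable absolute constant.

## 3 Information Capacity of the WM and the INN Models

We begin with an upper bound and a lower bound that apply to both models.

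**Lemma 1** *For $0\le t<n$, $I_W(n,t)\le\Phi(n,t)+n$ and $I_N(n,t)\le\Phi(n,t)+n\log(n+1)$.*

**Lemma 2** *Let $L=2\lceil 2\cdot10^5(n/s)\ln n\rceil$. If $t\ge10L$ and $s\ge16L$, then both $I_W(n,t)$ and $I_N(n,t)$ are at least $\Phi(n,t)-O(nL\log(8n/s))$.*

Small thresholds of the WM need separate constructions.

**Lemma 3** *(a) For $t\in\{3,4\}$, $I_W(n,t)\ge\binom n2-O(n^{5/3})$.*

*(b) For $5\le t<n$, $I_W(n,t)\ge\binom n2-O\big(t\,n^{1+1/\lfloor(t-1)/2\rfloor}\big)$.*

**Theorem 4** *For all $3\le t<n$,*

$$I_W(n,t)=\binom n2h(t/n)+O(n^{5/3}).$$

*If $t\ge\log n$, the error is also $O\big((n^2/s)\log n\,\log(8n/s)\big)$. In particular, it is $O(n\log n)$ when $t\ge\log n$ and $t/n$ is bounded away from 1.*

**Proof:** Lemma 1 gives the upper bounds. For the lower bounds, first let $t\ge\log n$, and note that $nL=\Theta((n^2/s)\log n)$. If the hypotheses of Lemma 2 hold, that lemma gives the second estimate. If $s<16L$, then by (2) $\Phi$ itself is within the stated error. Otherwise $t<10L<s$. Then $s>n/2$, so $t=\Theta(\log n)$, and Lemma 3(b) gives error $O(n\log n)$.

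The first estimate follows from Lemma 3 when $t<\log n$. It follows from the second estimate when $t\ge\log n$ and $s\ge n^{3/5}$. When $s<n^{3/5}$ it follows from (2) and Lemma 1. ∎

For the INN we can treat both ends of the range with a smaller error.

**Lemma 5** *For $0\le t<n$,*

*(a) $I_N(n,t)\ge\binom n2-O(n(t+\log n))$;*

*(b) $I_N(n,t)\ge\binom n2H(t/n)-O(n\log n)$.*

**Theorem 6** *For all $0\le t<n$,*

$$I_N(n,t)=\binom n2h(t/n)+O(n\log n).$$

**Proof:** Lemma 1 gives the upper bound. For $t\ge n/2$ use Lemma 5(b). For $t<n/2$ we have $L=O(\log n)$ and $s\ge16L$. Use Lemma 2 if $t\ge10L$, and Lemma 5(a) otherwise. ∎

As a uniform bound, this error term is best possible. At $t=n-1$ the only fixed point of any network is $V$, so $I_N=0$, while $\Phi\sim\frac12n\log n$.

Comparing the error terms with (2) gives the following.

**Corollary 7** *Let $t=t(n)<n$ and $n\to\infty$. Then $I_N(n,t)\sim\Phi(n,t)$ if $n-t\to\infty$, and $I_W(n,t)\sim\Phi(n,t)$ if $t\ge3$ and $(n-t)/\sqrt{n\log n}\to\infty$. In particular, both are asymptotic to $\binom n2$ for $3\le t\le n/2$.*

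## 4 Extreme Thresholds of the WM

The results of this section show that the restrictions on the WM in Corollary 7 are close to necessary.

**Proposition 8** *$2^{I_W(n,1)}$ is the number of partitions of an $n$-element set. Hence $I_W(n,1)\sim n\log n$.*

**Proof:** By (1), the fixed points are the unions of connected components that have at least two vertices. This collection determines, and is determined by, the partition of $V$ into components. Every partition occurs. ∎

**Theorem 9** *As $n\to\infty$,*

$$\frac13-o(1)\ \le\ \frac{I_W(n,2)}{\binom n2}\ \le\ \frac{5+2\log3}{9}+o(1),$$

*where $(5+2\log 3)/9<0.908$.*

Thus 2 is the least threshold at which the WM has IC of order $n^2$, and 3 is the least at which it attains one bit per weight.

**Proposition 10** *For $1\le t<n$, $I_W(n,t)=O(s^3\log n)$. In particular, $I_W(n,t)=o(\Phi(n,t))$ when $s=o(\sqrt n)$.*

So when $s\to\infty$ and $s=o(\sqrt n)$, the IC of the INN is of larger order than that of the WM.

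## 5 Proofs

Graphs are simple and labeled. We write $G[U]$ for the subgraph induced by $U$, and set $a_{uv}=1$ if $uv$ is an edge and $a_{uv}=0$ otherwise. A vertex is *satisfied* by $U$ if it obeys (1). Its *input* is $d_U(v)$.

Adding an isolated vertex preserves the distinctness of collections of fixed points. We may therefore leave some of the $n$ vertices unused in any construction.

We use these standard estimates:

- $\binom Mk\ge2^{MH(k/M)}/(M+1)$;
- $\sum_{i\le xM}\binom Mi\le2^{MH(x)}$ for $x\le1/2$;
- $H(x)\ge1-|2x-1|$ and $|H(x)-H(y)|\le H(|x-y|)$.

Suppose the graphs of a family agree except on certain *free* pairs. A *probe* for a free pair $uv$ is a set $U$ for which one of two statements holds throughout the family: $U$ is a fixed point exactly when $a_{uv}=1$, or $U$ is a fixed point exactly when $a_{uv}=0$.

**Fact 1** *If every free pair has a probe, then different graphs of the family have different collections of fixed points.*

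**Proof:** Two different graphs disagree on a free pair. Its probe is a fixed point of exactly one of them. ∎

The next fact provides a superimposed code in the sense of Kautz and Singleton [10], by the usual greedy argument.

**Fact 2** *Let $k\ge2$, $j=\lfloor k/2\rfloor$ and $m\ge8kn^{1/j}$. An $m$-element set has $k$-element subsets $A_1,\dots,A_n$ such that $|A_w\setminus(A_u\cup A_v)|\ge2$ for all distinct $u,v,w$.*

**Proof:** The fraction of $k$-subsets sharing at least $j$ elements with a given one is at most

$$\binom kj(k/m)^j\le 2^{2j+1}8^{-j}/n\le1/n.$$

So we can choose $n$ subsets in turn with pairwise intersections of size at most $j-1$. Finally, $k-2(j-1)\ge2$. ∎

Let $\rho(b,d)$ be the number of $d$-regular graphs on $b$ vertices. Its precise asymptotics are known [11]. We need only a weak bound, which has a standard switching proof.

**Fact 3** *If $b$ is even and $0\le d<b$, then $\log\rho(b,d)\ge\binom b2H\big(\tfrac d{b-1}\big)-O(b\log b)$.*

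**Proof:** Suppose a degree sequence has $d_i\ge d_j+2$. We show that lowering $d_i$ by one and raising $d_j$ by one does not decrease the number of graphs.

Group graphs into classes by fixing everything except which of $i,j$ is adjacent to each of the $r$ other vertices adjacent to exactly one of them. A class that realizes the old sequence does so $\binom ra$ times, where $a-(r-a)=d_i-d_j\ge2$. It realizes the new sequence $\binom r{a-1}\ge\binom ra$ times.

Repeating this step shows that the constant sequence has the most graphs among all sequences with sum $bd$. There are at most $b^b$ degree sequences, and $\binom{\binom b2}{bd/2}$ graphs with $bd/2$ edges. The bound follows. ∎

### 5.1 Proofs of Section 3

**Proof of Lemma 1.** For $t\le n/2$ the bounds are trivial, so let $s<n/2$. A graph of maximum degree at most $s-1$ has at most $(s/n)\binom n2$ edges. Hence there are at most $2^{\Phi(n,t)}$ such graphs on any given subset of $V$.

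For the WM, let $K$ be the *$t$-core* of $G$, the largest set inducing minimum degree at least $t$ (possibly empty). Its role as the largest equilibrium of a threshold rule is well known [5]. Every fixed point lies in $K$. A vertex outside $K$ has fewer than $t$ neighbors in $K$, so it is satisfied by every subset of $K$. Thus $K$ and $G[K]$ determine the fixed points. There are at most $2^n$ choices of $K$, and the complement of $G[K]$ has maximum degree at most $s-1$.

For the INN, call a vertex *low* if its degree is at most $t$, and let $W$ be the set of the other vertices. A low vertex is satisfied exactly when it is active. So the fixed points are determined by $W$, the number of low neighbors of each vertex of $W$, and $G[W]$. The first two items have at most $(n+1)^n$ possibilities together. The complement of $G[W]$ has maximum degree at most $s-1$. ∎

**Proof of Lemma 2.** We make a base state stable with a margin, and attach $L$ small bistable switches. Setting the switches suitably makes a chosen vertex $u$ change state, and brings a second chosen vertex $v$ exactly to its threshold. The weight between $u$ and $v$ then decides whether the state is a fixed point.

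*Parameters.* Let $N$ be the largest even integer not exceeding $n-8L$. Take a set $X$ of $N$ vertices and split it as $B\cup Y$, with $|B|=b=\min\{2(t-2),N\}$. Put

$$\ell=L/2,\qquad p=(t-2)/b,\qquad q=1-p,\qquad \mu=pq\ell,\qquad \lambda=\mu/20.$$

We have $p\ge1/2$. Either $q=1/2$, or $q=(N-t+2)/N\ge(s-8L)/n$. In both cases $q\ge s/(2n)$, so $\mu\ge5\cdot10^4\ln n$.

Define a half-integer $\theta$ and signs $\sigma_w$ for $w\in X$ as follows.

- In the WM, $\theta=t-\frac12$, with $\sigma_w=-1$ on $B$ and $\sigma_w=+1$ on $Y$.
- In the INN, $\theta=t+\frac12$, with $\sigma_w=+1$ on $B$ and $\sigma_w=-1$ on $Y$.

In the *base state*, $B$ is active and $Y$ is inactive. In both models, rule (1) requires $w$ to be in its base state exactly when $\sigma_w(d_U(w)-\theta)<0$.

*Choosing the addresses.* Given sets $Q_i,R_i\subseteq X$ for $1\le i\le L$, and an interval $J$ of indices, write

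$$x_i(w)=\mathbf 1[w\in R_i]-\mathbf 1[w\in Q_i],\qquad \kappa(w)=|\{i:w\in Q_i\}|,$$

$$T(w,J)=\{i\in J:x_i(w)=\sigma_w\}.$$

The *halves* are the intervals $[1,\ell]$ and $[\ell+1,L]$.

**Claim 1:** The sets $Q_i,R_i$ can be chosen, each with exactly $t-2$ elements in $B$, so that for all distinct $w,w'\in X$:

(A) $|\kappa(w)-pL|\le\lambda$;

(B) $\big|\,|T(w,J)|-\mu\,\big|\le\lambda$ when $J$ is a half;

(C) $\big|\sum_{i\in T(w,J)}x_i(w')\big|\le\lambda$ when $J$ is an initial segment of a half.

**Proof:** Choose the $2L$ sets independently. Each consists of a uniformly random $(t-2)$-subset of $B$, together with each vertex of $Y$ independently with probability $p$. Then $x_i(w)$ takes each of the values $\pm1$ with probability $pq$.

Each of the three quantities is a sum over $i$ of independent terms in $[-1,1]$, with total variance at most $2\mu$. The means in (A) and (B) are $pL$ and $\mu$. In (C), the conditional mean of $x_i(w')$ given $x_i(w)=\sigma_w$ is $-\sigma_w/(b-1)$ if $w,w'\in B$, and zero otherwise. So the mean in (C) has absolute value at most $\mu/(b-1)\le\lambda/2$.

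Bernstein's inequality [3] concerns independent terms, each within $M$ of its mean, with total variance at most $\nu$. It bounds the probability that their sum deviates from its mean by at least $y$ by $2\exp(-y^2/(2\nu+2My/3))$. Take $M=2$, $\nu=2\mu$ and $y=\lambda/2$. Each condition then fails with probability at most $2e^{-\mu/7000}\le2n^{-7}$. There are at most $n^3$ conditions, so some choice satisfies them all. ∎

Fix such a choice.

*The family of graphs.* Switch $i$ consists of two sets $S_i^0,S_i^1$ of four new vertices each. In the WM, each of the two sets is a clique and there are no edges between them. In the INN, the switch is the complete bipartite graph between the two sets. Seven vertices of the switch have neighborhood $Q_i$ in $X$. The remaining one lies in $S_i^1$ and has neighborhood $R_i$ in $X$. There are no edges between different switches.

For $w\in X$, let $D_w$ be an integer nearest to $\theta-4pL-\sigma_w\mu/2$, chosen to have one value $D_B$ on $B$ and one value $D_Y$ on $Y$. Since $\frac12\le p\le1$ and $\mu\le L/8$,

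$$t/2\le t-5L\le D_w\le t-L\le b-1. \tag{3}$$

The family consists of all graphs obtained by placing edges inside $X$ so that $d_B(w)=D_w$ for every $w\in X$. The free pairs are all the pairs inside $X$.

For $u\in X$ and $T\subseteq[1,L]$, let

$$U(u,T)=(B\,\triangle\,\{u\})\ \cup\ \bigcup_{i\notin T}S_i^0\ \cup\ \bigcup_{i\in T}S_i^1 .$$

**Claim 2:** Every switch vertex is satisfied by $U(u,T)$.

**Proof:** A switch vertex has between $t-3$ and $t-1$ neighbors in $B\triangle\{u\}$. In the WM, its own switch adds 3 to its input if it is active, and 0 if it is not. In the INN, its own switch adds 0 if it is active, and 4 if it is not. In all four cases (1) holds. ∎

**Claim 3:** Every pair $uv$ inside $X$ has a probe.

**Proof:** Let $\eta=-1$ if $u\in B$, and $\eta=+1$ if $u\in Y$. For $U=U(u,T)$ and $w\in X$, with $a_{uu}=0$,

$$d_U(w)=D_w+\eta a_{uw}+4\kappa(w)+\sum_{i\in T}x_i(w).$$

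Hence $\sigma_w(d_U(w)-\theta)=\pi(w)+\sigma_w\eta a_{uw}$, where

$$\pi(w)=\sigma_w\big(D_w+4\kappa(w)-\theta\big)+\sigma_w\sum_{i\in T}x_i(w). \tag{4}$$

The number $\pi(w)$ lies in $\mathbb Z+\frac12$, and it is the same for every graph in the family. By (A), the first term of (4) is within $4\lambda+\frac12$ of $-\mu/2$.

For $\ell\le j\le L$, consider

$$T_j=T(u,[1,\ell])\ \cup\ T(v,[\ell+1,j]).$$

Let $T=T_j$ for any such $j$. For $w\notin\{u,v\}$, two applications of (C) give

$$\pi(w)\le-\mu/2+6\lambda+\tfrac12=-\mu/5+\tfrac12<-1.$$

So $w$ is satisfied, whatever the value of $a_{uw}$. For $u$, conditions (B) and (C) give

$$\pi(u)\ge-\mu/2-4\lambda-\tfrac12+(\mu-\lambda)-\lambda=\mu/5-\tfrac12>0.$$

So $u$, which is not in its base state, is satisfied too.

The same estimates show that $\pi(v)<-1$ when $j=\ell$, and $\pi(v)>1$ when $j=L$. Raising $j$ by one raises $\pi(v)$ by 0 or 1. Therefore some $j$ gives $\pi(v)=-\sigma_v\eta/2$. For this $j$,

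$$\sigma_v(d_U(v)-\theta)=\sigma_v\eta\,(a_{uv}-\tfrac12).$$

This is negative for exactly one of the two values of $a_{uv}$. The choice of $j$ does not depend on the graph, so by Claim 2, $U(u,T_j)$ is a probe. ∎

*Counting.* By Fact 1, the IC is at least the logarithm of the size of the family. That size is

$$\rho(b,D_B)\,\binom b{D_Y}^{|Y|}\,2^{\binom{|Y|}2}.$$

Note that $\binom N2=\binom n2-O(nL)$ and $L\ge\log n$.

First suppose $b=2(t-2)$. By (3), $D_B$ and $D_Y$ are within $5L$ of $b/2$. Fact 3 and the entropy estimates give

$$\log\rho(b,D_B)\ge\binom b2-O(bL),\qquad \log\binom b{D_Y}\ge b-O(L).$$

So the IC is at least $\binom N2-O(nL)\ge\Phi(n,t)-O(nL)$.

Now suppose $b=N<2(t-2)$, so that $Y$ is empty. Put $y=D_B/(N-1)$. By (3), $|y-t/n|=O(L/n)$. Both $y$ and $t/n$ lie in $[\frac18,\,1-\frac s{2n}]$, because $D_B\ge t/2\ge n/8$ and $N-1-D_B\ge s-7L-2\ge s/2$. On this interval $|H'|\le\log(8n/s)$. Moreover $t/n>N/(2n)\ge\frac12-O(L/n)$. Therefore

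$$H(y)\ge h(t/n)-O\big((L/n)\log(8n/s)\big),$$

and Fact 3 completes the proof of Lemma 2. ∎

**Proof of Lemma 3.** (a) Put $r=\lfloor n^{1/3}\rfloor$. A *grid* has $r^2$ *cells* arranged in a square, $r$ row vertices, and $r$ column vertices. Every row vertex is adjacent to every column vertex. Each cell is adjacent to the vertex of its row and the vertex of its column. There are no other edges inside a grid.

For a cell $u$, let $\tau(u)$ be the triangle formed by $u$ and these two neighbors. Then

$$\text{every other vertex of the grid has at most one neighbor in }\tau(u). \tag{5}$$

Let $t=3$. Take $g=\lfloor(n-2)/(r^2+2r)\rfloor$ disjoint grids, and one vertex $z$ adjacent to all row and column vertices. The free pairs are the pairs of cells in different grids. They are chosen arbitrarily, and there are no further edges.

For a free pair $uv$, let $U=\tau(u)\cup\tau(v)\cup\{z\}$. The inputs are as follows.

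- The vertex $z$ has input 4, and the four active row and column vertices have input 3.
- An inactive row or column vertex has input at most 2, by (5).
- An inactive cell in the grid of $u$ receives at most 1 from $\tau(u)$ and at most 1 from $v$. The grid of $v$ is symmetric.
- A cell in any other grid can receive input only from $u$ and $v$.
- The cells $u$ and $v$ have input $2+a_{uv}$.

So $U$ is a fixed point exactly when $a_{uv}=1$. Since $gr^2=n-O(n^{2/3})$, the number of free pairs is $\binom g2r^4=\binom n2-O(n^{5/3})$. Apply Fact 1.

For $t=4$, add one vertex adjacent to all others, and include it in every probe. It has input 7, and it raises every other input by one.

(b) Put $k=t-1$ and $m=\lceil8kn^{1/\lfloor k/2\rfloor}\rceil$. We may assume $n\ge m+k+2$, since otherwise the bound is trivial. Take a clique $Z$ of $k$ vertices, completely joined to an independent set $C$ of $m$ vertices. Let $X$ be the set of remaining vertices. Join each $w\in X$ to the set $A_w\subseteq C$ given by Fact 2. The pairs inside $X$ are free and arbitrary, and there are no further edges.

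For $u,v\in X$, let $U=Z\cup A_u\cup A_v\cup\{u,v\}$.

- A vertex of $Z$ has input at least $2k-1\ge t$.
- A vertex of $C$ has input at least $t$ if it lies in $A_u\cup A_v$, and input $t-1$ otherwise.
- A vertex of $X\setminus\{u,v\}$ has input at most $(k-2)+2=t-1$.
- The vertices $u$ and $v$ have input $t-1+a_{uv}$.

Hence $U$ is a probe, and $I_W(n,t)\ge\binom{n-m-k}2\ge\binom n2-n(m+k)$. ∎

**Proof of Lemma 5.** (a) Put $k=2\lceil\log n\rceil$ and $m=16k+t$, so that Fact 2 applies. We may assume $n\ge4m+t+2$. Take disjoint sets $C,C',P,Z$ of sizes $m,m,2m,t$, and let $X$ be the rest. Add the following edges:

- a matching that joins each $c\in C$ to a partner $c'\in C'$;
- a $t$-regular bipartite graph between $C\cup C'$ and $P$;
- all edges between $Z$ and $X$;
- edges from each $w\in X$ to the set $A_w\subseteq C$ given by Fact 2.

The pairs inside $X$ are free and arbitrary. For $u,v\in X$, put $A=A_u\cup A_v$ and

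$$U=P\cup Z\cup\{u\}\cup(C\setminus A)\cup\{c':c\in A\}.$$

Vertices of $P$ have degree $t$. Vertices of $Z$, which exist only if $t\ge1$, have input 1. Of each pair $c,c'$ exactly one is active. The active one has input exactly $t$, and the other has input at least $t+1$. The vertex $u$ has input $t$, and every vertex of $X\setminus\{u,v\}$ has input at least $t+2$. All these vertices are satisfied.

The inactive vertex $v$ has input $t+a_{uv}$, so $U$ is a probe. Therefore $I_N(n,t)\ge\binom{n-4m-t}2$, which proves (a).

(b) Let $b=2\lfloor n/2\rfloor$. If $t+1\ge b$, then $s\le2$ and the bound is trivial. Otherwise, let $G$ be any $(t+1)$-regular graph on $b$ vertices.

In $G$, we have $d_U(v)\le t$ exactly when $v$ has a neighbor outside $U$. So $U$ is a fixed point exactly when its complement is a maximal independent set. As observed in [8], the maximal independent sets determine the graph: two vertices are nonadjacent exactly when one of these sets contains both.

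Hence $I_N(n,t)\ge\log\rho(b,t+1)$. Since $(t+1)/(b-1)=t/n+O(1/n)$, the entropies of these two numbers differ by $O((\log n)/n)$. Apply Fact 3. ∎

### 5.2 Proofs of Section 4

**Proof of Theorem 9.** *Lower bound.* Use the grids from the proof of Lemma 3, in three classes of $g=\lfloor n/(3(r^2+2r))\rfloor$ grids each. Pair the grids of class 2 with those of class 3. Join each cell $w$ of class 2 to the corresponding cell $w^*$ of the paired grid.

A pair $uw$ of cells in different grids is free if $w$ is in class 2 and $u$ is in class 1 or 2. These pairs are chosen arbitrarily, and there are no further edges. Their number is

$$\Big(g^2+\binom g2\Big)r^4=(1+o(1))\,n^2/6.$$

For such a pair, let $U=\tau(u)\cup\tau(w^*)$. Every member of $U$ has input at least 2. The only neighbor of $\tau(w^*)$ outside its own grid is $w$, which is not in the grid of $u$. Also, $u$ has no neighbor in the grid of $w^*$. By (5), every inactive vertex other than $w$ therefore has input at most 1. The input of $w$ is $1+a_{uw}$. So $U$ is a probe, and Fact 1 applies.

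*Upper bound.* Call $S\subseteq W$ *closed in $W$* if each vertex of $W\setminus S$ has at most one neighbor in $S$. These are the $P_3$-convex sets of $G[W]$; see [4]. Call $W$ *prime* if no $S$ with $2\le|S|<|W|$ is closed in $W$.

**Claim:** Let $W$ be prime with $|W|\ge3$. Let $\Lambda$ be the set of pairs $(u,y)\in W\times(V\setminus W)$ that have a common neighbor in $W$. Then $W$, $\Lambda$, and the edges not inside $W$ determine the fixed points of WM(2).

**Proof:** Let $U\subseteq V$. The data tell us whether each vertex outside $W$ is satisfied. For the vertices of $W$ there are four cases.

- If $U\cap W=\emptyset$, all their inputs are known.
- If $2\le|U\cap W|<|W|$, then primality gives an inactive vertex with two active neighbors. So $U$ is not a fixed point.
- If $W\subseteq U$, they are all satisfied. Indeed, if $v\in W$ had at most one neighbor in $W$, then $W\setminus\{v\}$ would be closed in $W$.
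- If $U\cap W=\{u\}$, the input of $u$ is known. The other vertices of $W$ are all satisfied exactly when each has at most one neighbor in $U\setminus W$, and $(u,y)\notin\Lambda$ for every $y\in U\setminus W$. ∎

Starting from $V$, repeatedly split a nonprime part $W$ into a closed set $S$, with $2\le|S|<|W|$, and the remainder $W\setminus S$. Stop when all parts are prime. The history of this process can be recorded by an ordering of $V$ and a list of cut positions, using $O(n\log n)$ bits.

Put $\gamma=\frac12\log3$. Since $|S|\ge2$, the edges across a split can be chosen in at most

$$(|S|+1)^{|W\setminus S|}\le2^{\gamma|S||W\setminus S|}$$

ways. So the edges between different final parts cost at most $\gamma$ bits per pair.

Let the final parts have sizes $x_1n\ge x_2n\ge\cdots$, and put $x=x_1$ and $\xi=\sum_ix_i^2$. We count the bits needed to specify the fixed points in units of $n^2/2$, omitting $O(n\log n)$ bits.

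If $x\le2/3$, then $\xi\le\max\{\frac12,\,\frac49+\frac19\}=\frac59$. Describing the whole graph costs at most

$$\gamma(1-\xi)+\xi\le(5+4\gamma)/9.$$

If $x>2/3$, apply the Claim to the largest part, and record $\Lambda$ in place of the edges inside it. The cost is at most

$$\gamma(1-\xi)+(\xi-x^2)+2x(1-x)\ \le\ \gamma(1-x^2)+(1-\gamma)(1-x)^2+2x(1-x).$$

Each term on the right decreases on $[2/3,1]$, and their sum at $x=2/3$ is $(5+4\gamma)/9$. Since $4\gamma=2\log3$, the upper bound follows. ∎

**Proof of Proposition 10.** The empty set is always a fixed point. Let $K$ be the $t$-core. If $K$ is empty there is no other fixed point, so assume it is not. Then $K$ is a fixed point, $|V\setminus K|<s$, and each vertex of $K$ is nonadjacent to at most $s-1$ other vertices of $K$.

For $v\in K$ put $e(v)=d_K(v)-t$, so that $0\le e(v)<s$. For $F\subseteq K$, the set $K\setminus F$ is a fixed point exactly when every $v\in K$ obeys

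$$v\in F\iff d_F(v)>e(v). \tag{6}$$

Choose $F_0$ of largest size $k$ such that $K\setminus F_0$ is a nonempty fixed point. A nonempty fixed point has more than $t$ vertices, so $k<s$.

Let $A=\{v\in K:e(v)<k\}$. By (6), each vertex of $A\setminus F_0$ is nonadjacent to some vertex of $F_0$. Hence $|A|\le k+k(s-1)\le s^2$.

If $K\setminus F$ is a nonempty fixed point, then $|F|\le k$, and (6) forces $F\subseteq A$. Conversely, if $F\subseteq A$ and $|F|\le k$, then (6) holds automatically at every vertex of $K\setminus A$.

The fixed points are therefore determined by $V\setminus K$, $k$, $A$, the values of $e$ on $A$, and the list of nonneighbors in $A$ of each vertex of $A$. These data take $O(s^3\log n)$ bits. The last assertion of the proposition follows from (2). ∎

## 6 Conclusions

The IC of the INN for $0\le t<n$, and of the WM for $3\le t<n$, is $\binom n2h(t/n)$ up to additive errors $O(n\log n)$ and $O(n^{5/3})$ respectively. Within these ranges, a threshold of at most $n/2$ costs asymptotically nothing. These are asymptotic statements about the number of collections of fixed points. They make no claim about basins of attraction or the retrieval of random patterns.

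Three questions about the WM remain open. The first is the leading constant at $t=2$, which Theorem 9 only bounds. The second is the relative accuracy of the formula when $n-t$ lies between the orders $\sqrt n$ and $\sqrt{n\log n}$. The third is the true size of $\binom n2-I_W(n,t)$ for constant $t\ge3$.

## References

[1] Y.S. Abu-Mostafa and J.-M. St. Jacques. Information capacity of the Hopfield model. *IEEE Transactions on Information Theory*, 31(4):461–464, 1985.

[2] P. Baldi and R. Vershynin. The capacity of feedforward neural networks. *Neural Networks*, 116:288–311, 2019.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] M.C. Dourado, L.N. Grippo, M.C. Lin, and F. Protti. Counting $P_3$-convex sets in graphs. arXiv:2603.04706, 2026.

[5] J. Gagnon and S. Goyal. Networks, markets, and inequality. *American Economic Review*, 107(1):1–30, 2017.

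[6] V. Gripon, J. Heusel, M. Löwe, and F. Vermet. A comparative study of sparse associative memories. *Journal of Statistical Physics*, 164:105–129, 2016.

[7] T. Grossman and A. Jagota. On the equivalence of two Hopfield-type networks. In *IEEE International Conference on Neural Networks*, pages 1063–1068, 1993.

[8] A. Jagota, G. Narasimhan, and K.W. Regan. Information capacity of binary weights associative memories. *Neurocomputing*, 19(1–3):35–58, 1998.

[9] A. Jagota, A. Negatu, and D. Kaznachey. Information capacity and fault tolerance of binary weights Hopfield nets. In *IEEE International Conference on Neural Networks*, volume 2, pages 1044–1049, 1994.

[10] W.H. Kautz and R.C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

[11] A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *Journal of the European Mathematical Society*, 26:1–40, 2024.

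[12] G. Palm. On associative memory. *Biological Cybernetics*, 36:19–31, 1980.

[13] I. Shariv, T. Grossman, E. Domany, and A.A. Friesem. All-optical implementation of the inverted neural network model. In *Optics in Complex Systems*, volume 1319. SPIE, 1990.

[14] D.J. Willshaw, O.P. Buneman, and H.C. Longuet-Higgins. Non-holographic associative memory. *Nature*, 222:960–962, 1969.

[15] X. Xie. Boolean threshold functions, neuron capacity, and memory retrieval. arXiv:2609.29756, 2026.
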